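\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\xm}{x_{\max}}

\begin{document}
\title{Multi-Rate Scheduling Under Fading and Partial Channel Information:
Competitive Delay with Resource Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a downlink with rate adaptation and outages. The scheduler sees only
channel estimates, and it knows their joint law with the channel. We compare it
with a benchmark that knows all future arrivals and estimates but loses each slot
independently with probability $\epsilon$. For \emph{i.i.d.} fading and rates of at
most $\xm$ packets, we give an online policy whose expected total delay, on
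\emph{every} arrival sequence, is within a factor $O(\epsilon^{-5}\xm\log(2\xm))$ of
the benchmark. The factor does not depend on the number of users, the number of
channels or the fading law. For each fixed $\epsilon<1/8$, a factor $\Omega(\xm)$ is
unavoidable in the worst case. For $\epsilon>1/2$, a second policy removes the
dependence on $\xm$. No finite factor is possible in general at $\epsilon=0$, and
MaxWeight can lose a factor $\Omega(\sqrt N)$ with $N$ users at every fixed
$\epsilon<1$. The upper bounds extend to time-correlated estimates at the cost of a
mixing time. We do not claim that the policies are computationally efficient.
\end{abstract}

\section{Introduction}

The appeal of MaxWeight scheduling \cite{te} is that one rule, which is told nothing
about the arrival rates, supports every load in the interior of the stability region.
This property survives when only channel estimates are available. Ouyang
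\emph{et al.} \cite{ouyang} proved it for one channel. Mondal and Sharma \cite{ms}
treated many channels with dependent estimates, such as the subband averages of LTE.
They also bounded the mean delay by $O(N/(1-\rho))$ for $N$ users with \emph{i.i.d.}
traffic at load $\rho$, found in simulations that an iterative variant of MaxWeight
can have a lower delay, and left more general traffic for later study. This raises the
question of whether delay admits a guarantee of the same kind as throughput. Is there
one policy whose delay cannot be improved much, whatever the traffic?

The delay results for fading channels are of a different type. Neely \cite{neely}
obtains bounds free of $N$ for independent ON/OFF channels and independent arrivals,
and gives multi-rate systems in which every policy has delay $\Omega(N)$. MaxWeight is
optimal for a weighted backlog in heavy traffic with a single bottleneck
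\cite{stolyar,es}. Finite-time minimax bounds appear in \cite{ltx}. When both the
traffic and the channels are adversarial, the known guarantees concern stability, and
MaxWeight can have exponentially large queues \cite{az,lja}. These works do not
compare a policy with the best one for each individual arrival sequence.

Such comparisons are made in machine scheduling, where the online algorithm is given
machines faster by a factor $1+\epsilon$ \cite{kp}. Constant ratios for total delay are
known for unrelated machines \cite{cgkm,agk}, also when job sizes are unknown
\cite{ikmp}, and for rate polytopes with a substitutes property \cite{cip}; see
\cite{ikm,jlz} for proportional fairness. In these models the feasible service rates do
not fade. Service that is shared by many requests has been studied for one
deterministic server, either with unlimited sharing \cite{im1,bkn} or with a fixed batch
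capacity \cite{im2}.

A multi-rate downlink lets the scheduler choose the batch. A transmission at rate $r$
delivers $r$ packets of one user or none, with a probability that depends on $r$, on the
channel and on the current estimate. The scheduler must decide whether to wait for more
packets, and how to split a backlog among rates whose cost varies with the congestion.
We show that this changes the answer: for small $\epsilon$, no ratio depending on
$\epsilon$ alone exists. We then find the right ratio up to a logarithm.

Our benchmark knows all future arrivals and estimates, and loses each slot with
probability $\epsilon$. With known statistics and \emph{i.i.d.} fading, the results are
the following.
\begin{itemize}
\item If the rates are at most $\xm$, one online policy is within a factor
$O(\epsilon^{-5}\xm\log(2\xm))$ of the benchmark for every arrival sequence and every
horizon. The numbers of users and channels, and the dependence among them within a slot,
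are arbitrary (Theorem~\ref{th:rb}).
\item If $\epsilon>1/2$, a second policy has a factor that depends on $\epsilon$ only,
even for unbounded rates (Theorem~\ref{th:rf}).
\item For each fixed $\epsilon<1/8$, there are systems on which every online policy
loses a factor $\Omega(\xm)$ (Theorem~\ref{th:lx}). There is also a system on which
every online policy loses $\Omega(1/\epsilon)$ (Theorem~\ref{th:le}).
\item Both MaxWeight policies of \cite{ms} can lose a factor $\Omega(\sqrt N)$, for every
fixed $\epsilon<1$ (Section~\ref{sec:ex}).
\end{itemize}
For time-correlated estimates, the two upper bounds are multiplied by a mixing time.

The closest earlier work is SelfishMigrate \cite{ikmp}. From it we take the idea that a
job joins the tail of a virtual queue and is priced by the weight ahead of it. The case
$\xm=1$ of Theorem~\ref{th:rb} is close in spirit to that result. Charging the benchmark
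at the prices of the online policy is a form of dual fitting \cite{agk}. We also use
the marginal-value prices of submodular auctions \cite{dns} and a rent-or-buy stopping
rule \cite{dgs}. The main new step is the treatment of rates. A group of packets reserves
places for several rates at once, and commits to one split after a wait that is short
compared with its price. The reservations keep the benchmark from profiting when
different rates are cheap at different times. The shortness of the wait keeps the unused
reservations from distorting the prices.

Section 2 gives the model. Section 3 defines the benchmark and shows how MaxWeight fails
against it. The policies are in Section 4, the lower bounds are in Section 5, and
Section 6 lists what remains open. The proofs are in the appendices.

\section{System Model}

We follow the notation of \cite{ms}. There are $N$ users, $M$ channels and slots
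$t=0,1,\ldots$. In slot $t$, channel $j$ is either idle or given to a user $I_j(t)$ at an
integer rate $R_j(t)\geqslant1$. The transmission succeeds if the rate does not exceed the
channel-state $X_{ij}(t)\in\{0,1,\ldots\}$ of that user. The queues start empty and obey
\begin{align*}
Q_i(t+1)&=(Q_i(t)-\mu_i(t))^{+}+A_i(t),\\
\mu_i(t)&=\sum_{j=1}^{M}\mathbf 1(I_j(t)=i)\,R_j(t)\,\mathbf 1(R_j(t)\leqslant X_{ij}(t)).
\end{align*}
The arrivals $A_i(t)$ are \emph{arbitrary} non-negative integers, fixed in advance.

The scheduler sees an estimate $\bS(t)$ with values in a discrete set $\mathcal S$. The
process $\{\bS(t)\}$ is stationary with marginal law $\Prob_{\bS}$. Given this whole
process, the matrices $\bX(t)=(X_{ij}(t))$ are independent, and $\bX(t)$ has the law
$\Prob(\,\cdot\mid\bS(t))$. Both laws are known to the scheduler. Nothing is assumed about
the dependence among users or channels within a slot. Perfect information is the case
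$\bS(t)=\bX(t)$.

For $0<\eta<1$, the \emph{mixing time} $\tau(\eta)$ is the least $\tau\geqslant1$ such that
\begin{equation}\label{mix}
\Prob\big(\bS(t)=\bs\mid \bS(t'),\ t'\leqslant t-\tau\big)\geqslant(1-\eta)\Prob_{\bS}(\bs)
\quad\text{for all }t,\bs.
\end{equation}
We assume that it is finite. This holds for every finite ergodic Markov chain. For
\emph{i.i.d.} fading, as in \cite{ms}, we have $\tau(\eta)=1$.

Let $x_i\geqslant1$ be the supremum of the rates that can succeed for user $i$ on some
channel, and let $\xm=\max_i x_i$. Given weights $c_i>0$, the cost of a policy up to slot
$T$ is
\[
J_T=\E\sum_{t=1}^{T}\sum_{i=1}^{N}c_iQ_i(t).
\]
With unit weights, this is the expected total time that packets have spent in the system.

For $\beta:\mathcal S\times\{1,\ldots,M\}\to[0,\infty)$ and a set $D$ of channels, we write
\[
\beta(\bs,D)=\sum_{j\in D}\beta(\bs,j),\qquad
\|\beta\|=\sum_{\bs}\Prob_{\bS}(\bs)\sum_{j=1}^{M}\beta(\bs,j).
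\]
The examples use one standard fact. An initially empty queue with Bernoulli$(\lambda)$
arrivals and independent Bernoulli$(\nu)$ service, where $\lambda<\nu$, has at all times a
mean length of at most
\begin{equation}\label{geo}
\lambda(1-\lambda)/(\nu-\lambda).
\end{equation}

\section{The Delay Benchmark}

An \emph{online policy} decides in slot $t$ from the arrivals before $t$, the estimates up
to $t$ and the outcomes of its earlier transmissions. It may randomize.

Let $B(t)$ be \emph{i.i.d.} Bernoulli$(1-\epsilon)$ variables, independent of the channels.
A \emph{benchmark scheduler with handicap $\epsilon$} may transmit only in the slots with
$B(t)=1$. It knows from the start the entire sequences of arrivals, estimates and $B(t)$.
In slot $t$ it also knows the true channel-states of all earlier slots. Let
$J_T^{*}(\epsilon)$ be the infimum of its cost. Under perfect information, this is the fully
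clairvoyant optimum on the usable slots.

\begin{defn}
An online policy is \emph{$(\epsilon,C)$-competitive} if
$J_T\leqslant C\,J^{*}_T(\epsilon)$ for every arrival sequence and every $T$.
\end{defn}

By conditioning, the same inequality holds for any random traffic that is independent of the
channels and of $\{B(t)\}$. The traffic may be bursty, long-range dependent or
non-stationary. Dividing by $T$ gives the factor $C$ for the long-run mean backlog, and hence
for the mean delay whenever Little's law applies. In particular, the policy is strongly stable
whenever some benchmark scheduler is.

\subsection{An example}\label{sec:ex}

The \emph{MW} policy of \cite{ms} gives channel $j$ to the user that maximizes
$Q_i\max_r r\,\Prob(X_{ij}\geqslant r\mid\bS)$. With one channel, it coincides with the
iterative policy \emph{iMW}.

Take one \emph{i.i.d.} ON/OFF channel, uninformative estimates and unit weights. User $0$ is ON
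with probability $1/n$, and users $1,\ldots,n^2$ are always ON. User $0$ receives $4n$ packets in
slot $0$. Each user $u\geqslant1$ independently receives one packet in slot $u$ with probability
$\kappa=(1-\epsilon)/2$. Let $T=n^2$.

By Markov's inequality, with probability at least $2/3$ user $0$ is ON fewer than $3n$ times in
slots $1,\ldots,T$. Then $Q_0/n>1$ throughout, and \emph{MW} serves no other user. So
$J_T\geqslant\kappa n^2(n^2-1)/3$. A benchmark that gives priority to the other users keeps their
mean total backlog below $1$, by \eqref{geo}. Its cost is at most $n^2(4n+1)$. The ratio is
$\Omega((1-\epsilon)\sqrt N)$, even if the benchmark keeps only a small fixed share of the slots.

\section{Competitive policies}

\subsection{Tickets and books}

Both policies give out the channels through \emph{tickets}. A ticket has a user $i$, an integer
\emph{size} $r\geqslant1$ and a \emph{weight} $w>0$. An \emph{action} $a$ for the ticket consists
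of a set $D$ of channels, possibly empty, and rates $R_j$ for $j\in D$. A \emph{rigid} ticket has
$r\leqslant x_i$ and must use $R_j=r$. A \emph{flexible} ticket may use any $R_j\leqslant r$. The
\emph{progress} of an action and its mean are
\[
G=\min\Big\{1,\ \frac1r\sum_{j\in D}R_j\mathbf 1(R_j\leqslant X_{ij})\Big\},\qquad
v(a\mid\bs)=\E\{G\mid\bS=\bs\}.
\]
For a rigid ticket, $G$ is the indicator that some transmission succeeds. We write $a|_{D'}$ for
the restriction of $a$ to the channels in $D'$.

A ticket is \emph{issued against} a function $\beta(\bs,j)\geqslant0$, which should be read as the
price of channel $j$ when the estimate is $\bs$. Define the \emph{surplus}
\begin{equation}\label{surplus}
\sigma(p,\bs)=\max_a\big\{p\,v(a\mid\bs)-\beta(\bs,D)\big\}\in[0,p].
\end{equation}
The function $p\mapsto\E\,\sigma(p,\bS)$ is continuous, convex and unbounded, and it vanishes at
$0$. The \emph{price} of the ticket is the unique $p$ with
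\begin{equation}\label{price}
\E\,\sigma(p,\bS)=w.
\end{equation}
Note that $p\geqslant w$. For each $\bs$, fix a maximizer $a(\bs)$ in \eqref{surplus}, with channel
set $D(\bs)$. For $j\in D(\bs)$ put
\begin{align*}
q_j(\bs)&=v\big(a(\bs)|_{\{1,\ldots,j\}}\mid\bs\big)-v\big(a(\bs)|_{\{1,\ldots,j-1\}}\mid\bs\big),\\
\psi(\bs,j)&=p\,q_j(\bs)-\beta(\bs,j),
\end{align*}
and put $\psi(\bs,j)=0$ for the other $j$. We call $\psi$ the \emph{layer} of the ticket. The price,
the actions and the layer never change after the ticket is issued.

\begin{lem}\label{le:layer}
The layer satisfies $\psi\geqslant0$ and $\|\psi\|=w$. For every $D'\subseteq D(\bs)$,
\[
v\big(a(\bs)|_{D'}\mid\bs\big)\geqslant\sum_{j\in D'}q_j(\bs).
\]
\end{lem}

A \emph{book} is a list of tickets, and its \emph{height} is the sum of their layers. A new ticket
is issued against the present height and is placed at the end of the list. It starts as
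\emph{reserved}, and may later be made \emph{active} or removed. The policies keep $\tau=\tau(\eta)$
books. The \emph{current book} in slot $t$ is the one numbered $t\bmod\tau$, so there is a single book
under \emph{i.i.d.} fading.

\medskip\noindent\textbf{Service rule.} When $\bS(t)=\bs$, give channel $j$ to the last active ticket
of the current book that has $\psi(\bs,j)>0$, at the rate specified by its action $a(\bs)$. Leave the
channel idle if there is no such ticket.
\medskip

Let $W(t)$ be the total weight of the active tickets in the current book at the time of service. Let
$p_b$ be the price of ticket $b$, and let $G_b(t)$ be its progress on the channels that it receives in
slot $t$.

\begin{lem}\label{le:serve}
Suppose that the current book at the time of service in slot $t$ is determined by the estimates and
channel-states up to slot $t-\tau$. Then
\[
\E\sum_b p_bG_b(t)\geqslant(1-\eta)\,\E\,W(t).
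\]
Both policies below satisfy this hypothesis.
\end{lem}

\textbf{Proof} Lemmas \ref{le:layer} and \ref{le:serve} are proved in Appendix A.

\subsection{Reserve-and-Batch policy}

Let $\xm<\infty$ and $0<\epsilon<1$. Set
\[
\eta=\frac{\epsilon}{12},\quad L=\Big\lceil\frac{2\xm}{\eta}\Big\rceil,\quad
K=1+\lfloor\log_{1+\eta}\xm\rfloor,\quad\Gamma=\frac{4K}{\eta^2},\quad
n_r=\Big\lceil\frac Lr\Big\rceil .
\]
An \emph{offer} $o$ of rate $r_o=r$ for user $i$ consists of $n_r$ rigid tickets of size $r$ and weight
$c_i/n_r$, issued one after another in the current book. Its total weight is $c_i$. Its price $P_o$ is
the largest of the ticket prices, rounded up to an integer power of $1+\eta$.

The packets of each user are grouped into \emph{segments} of consecutive packets. A segment is
\emph{waiting} until it is \emph{released}, and the slot of release counts as a waiting slot. A waiting
segment $g$ holds some offers, possibly in different books. They define the cost of covering $y$
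packets,
\[
f_g(y)=\min\Big\{\sum_o m_oP_o:\ \sum_o m_or_o\geqslant y,\ m_o\in\{0,1,\ldots\}\Big\},
\]
which is infinite for $y\geqslant1$ while no offer is held. In slot $t$, the Reserve-and-Batch
(\emph{RB}) policy proceeds as follows.

\begin{enumerate}
\item Take the packets that arrived in slot $t-1$ one by one. Add each to the newest segment of its user
if that segment is waiting and has fewer than $L$ packets. Otherwise, open a new segment with it.
\item As long as there are a waiting segment $g$, of some user $i$, and a rate $r\leqslant x_i$ for which a
new offer would have price below $f_g(r)$, do the following.
\begin{enumerate}
\item Issue that offer to $g$.
\item While $g$ holds distinct offers $o,o'$ with $\lceil r_o/r_{o'}\rceil P_{o'}\leqslant P_o$, discard $o$
and remove its tickets.
\end{enumerate}
\item Release each waiting segment $g$ for which
\begin{equation}\label{release}
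f_g(\ell)\leqslant\Gamma c_i\,a_g(t).
\end{equation}
Here $i$ is its user, $\ell$ is its number of packets and $a_g(t)$ is its number of waiting slots so far,
including slot $t$. Take a minimizer $(m_o)$ for $f_g(\ell)$, activate $m_o$ tickets of each offer $o$, and
remove the other tickets of $g$.
\item Apply the service rule. Remove every ticket that has a successful transmission.
\end{enumerate}

These steps are well defined. Step 2(b) does not change $f_g$, so $f_g$ never increases. Each pass through
Step 2 strictly lowers some $f_g(r)$. This number is a sum of at most $r$ powers of $1+\eta$, each at least
$c_i/L$, so it has finitely many possible values below any bound. Thus Step 2 ends. Step 3 finds enough
tickets because a minimizer has $m_o\leqslant\lceil\ell/r_o\rceil\leqslant n_{r_o}$.

After Step 2(b), the prices held by a segment are distinct and lie within a factor $\xm$ of each other. So
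\emph{a segment holds at most $K$ offers}.

\begin{thm}\label{th:rb}
There is an absolute constant $C_0$ with the following property. For every system of Section 2 with
$\xm<\infty$, all weights $c_i>0$ and every $0<\epsilon<1$, the RB policy is $(\epsilon,C)$-competitive with
\[
C=C_0\,\tau(\epsilon/12)\,\frac{\xm\log(2\xm)}{\epsilon^{5}}.
\]
\end{thm}

\textbf{Proof} The proof is given in Appendix B.

\subsection{Reserve-and-Flush policy}

We now allow $\xm=\infty$. Let $\epsilon=1/2+\gamma$ with $0<\gamma<1/2$, and set $\eta=\gamma/4$ and
$\Gamma=5/\eta$. Each user has at most one waiting segment, whose size is not limited. The \emph{unit price}
of a ticket is its price divided by its size. In slot $t$, the Reserve-and-Flush (\emph{RF}) policy proceeds
as follows.

\begin{enumerate}
\item Add the packets that arrived in slot $t-1$ to the waiting segment of their user, opening one if needed.
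\item For each waiting segment in turn, with user $i$ and $\ell$ packets, issue to it a flexible ticket of size
$\ell$ and weight $c_i\ell$ in the current book. When all have been issued, each segment keeps, for every range
of sizes $[2^k,2^{k+1})$, only one ticket of least unit price.
\item Let $\pi_g$ be the least unit price among the tickets of $g$ of size at least $\eta\ell/2$. Let $H_g(t)$ be
the sum of the sizes of $g$ over its waiting slots so far. If $\ell\pi_g\leqslant\Gamma c_iH_g(t)$, release $g$,
activate a ticket that attains $\pi_g$, and remove the other tickets of $g$.
\item Apply the service rule. An active ticket of size $r$, whose segment has $\ell$ packets, is removed when its
total progress reaches $\ell/r$.
\end{enumerate}

\begin{thm}\label{th:rf}
There is an absolute constant $C_1$ with the following property. For every system of Section 2, with bounded or
unbounded rates, all weights $c_i>0$ and every $0<\gamma<1/2$, the RF policy is
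$(1/2+\gamma,\ C_1\tau(\gamma/4)/\gamma^4)$-competitive.
\end{thm}

\textbf{Proof} The proof is given in Appendix C.

\section{Lower bounds}

Both results of this section use unit weights, \emph{i.i.d.} fading and independent users. Both apply to randomized
policies. The first shows that the dependence on $\xm$ in Theorem~\ref{th:rb} is optimal up to the logarithm. It also
shows that Theorem~\ref{th:rf} cannot be extended to $\epsilon<1/8$.

\begin{thm}\label{th:lx}
For each $0\leqslant\epsilon<1/8$ there is a constant $c(\epsilon)>0$ such that the following holds. For every integer
$x\geqslant3$, there is a single-channel system with $\xm=x$ on which every $(\epsilon,C)$-competitive policy has
$C\geqslant c(\epsilon)\,x$.
\end{thm}

\textbf{Proof} The proof is given in Appendix D.

\medskip
The obstruction is a choice between sending $x$ packets at a risk of outage and sending $x-1$ packets safely. The second
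option is better only if the leftover packet can travel with a later batch. Waiting to find out holds $x$ packets, while
the benchmark holds one.

The next result shows that a handicap is needed. It adapts the three-machine construction of Garg and Kumar \cite{gk}.

\begin{thm}\label{th:le}
There are an absolute constant $c>0$ and a system with two users, three channels, $\xm=1$ and perfect information on which
every $(\epsilon,C)$-competitive policy has $C\geqslant c/\epsilon$, for all $0<\epsilon\leqslant1/4$. On this system no
policy is $(0,C)$-competitive for a finite $C$.
\end{thm}

\textbf{Proof} The proof is given in Appendix E.

\section{Conclusions}

With known statistics, \emph{i.i.d.} fading and bounded rates, full foresight of the traffic and of the estimates is worth at
most a fraction $\epsilon$ of the slots together with a factor in delay that does not grow with the network. For each fixed
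$0<\epsilon<1/8$, the worst-case factor is of order $\xm$, up to a logarithm. For $\epsilon>1/2$, it does not depend on the
rates.

Several questions remain open. We have not located the handicap between $1/8$ and $1/2$ at which the dependence on $\xm$
disappears. We do not know the right power of $1/\epsilon$, or whether the logarithm and the mixing time are needed. Finally,
a layer is a table indexed by $\mathcal S$, and \eqref{surplus} is a maximum over sets of channels. An implementation in time
polynomial in $N$ and $M$ would need further structure.

\section*{Appendix A}

\textbf{Proof of Lemma \ref{le:layer}:}

Fix $\bs$ and write $D=D(\bs)$. For $D'\subseteq D$, let $\phi(D')=v(a(\bs)|_{D'}\mid\bs)$. For each value of $\bX$, the
progress is a concave function of a sum of non-negative terms. Hence $\phi$ is submodular, and $\phi(\emptyset)=0$.

For $j\in D$, submodularity gives $q_j\geqslant\phi(D)-\phi(D\setminus\{j\})$. The optimality of $a(\bs)$ gives
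$p\,(\phi(D)-\phi(D\setminus\{j\}))\geqslant\beta(\bs,j)$. So $\psi\geqslant0$. The $q_j$ sum to $\phi(D)$, so
$\sum_j\psi(\bs,j)=\sigma(p,\bs)$, and \eqref{price} gives $\|\psi\|=w$.

For the last claim, add the elements of $D'$ in increasing order. By submodularity, element $j$ raises $\phi$ by at least $q_j$.
\qed

\medskip\noindent\textbf{Proof of Lemma \ref{le:serve}:}

Fix the book and the estimate $\bs$. Let $\bar\beta$ be the sum of the layers of the active tickets in the book. Suppose that
channel $j$ goes to ticket $b$, which was issued against $\beta_b$. Every other active ticket whose layer is positive at $(\bs,j)$
precedes $b$, and so was in the book when $b$ was issued. Therefore
\[
\bar\beta(\bs,j)\leqslant\beta_b(\bs,j)+\psi_b(\bs,j)=p_b\,q_{b,j}(\bs).
\]
On an idle channel, $\bar\beta(\bs,j)=0$. Given $\bS(t)=\bs$ and the history up to slot $t-\tau$, the matrix $\bX(t)$ has the law
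$\Prob(\,\cdot\mid\bs)$. By Lemma~\ref{le:layer}, the conditional mean of $\sum_bp_bG_b(t)$ is then at least
$\sum_j\bar\beta(\bs,j)$. Averaging over $\bs$ with \eqref{mix} gives at least $(1-\eta)\|\bar\beta\|=(1-\eta)W(t)$.

It remains to check the hypothesis. In both policies, Steps 1--3 consult only the arrivals, the waiting segments with their
reserved tickets, and the current book. The outcome of a slot $t'$ affects only the active tickets of book $t'\bmod\tau$, and these
are next consulted in slot $t'+\tau$. By induction on $t$, all the decisions of Steps 1--3 in slot $t$, and the current book after
them, are determined by the history up to slot $t-\tau$. \qed

\section*{Appendix B}

\textbf{Proof of Theorem \ref{th:rb}:}

Write $x=\xm$. Fix the arrivals, the horizon $T$ and a benchmark scheduler with cost $J^*$. Only expected costs are compared, so we
may run the benchmark on an \emph{independent copy} $(\bS^*,\bX^*)$ of the channel process. Stars denote its quantities. We may also
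assume that it removes the packets of each user in their order of arrival.

For a segment $g$, let $c_g$ be the weight of its user, and let $a_g$ be its number of waiting slots up to $T$. Define the finite
quantities
\[
U=\sum_{t=1}^{T}\E\,W(t),\qquad V=\E\sum_gc_ga_g .
\]

\emph{Step 1: the cost of RB.}
An active ticket has total progress at most $1$. By \eqref{release}, the prices of the tickets activated for $g$ sum to at most
$\Gamma c_ga_g$. Lemma~\ref{le:serve} therefore gives
\begin{equation}\label{B1}
(1-\eta)U\leqslant\Gamma V.
\end{equation}

By induction on $t$, the queue $Q_i(t)$ is at most the number of packets in the waiting segments of user $i$ plus the total size of
its active tickets. A ticket of size $r$ and weight $w$ satisfies $c_ir\leqslant2Lw$, since $n_r\leqslant2L/r$. If it is active in $k$
slots in which its book is current, then it is active in at most $\tau k+\tau-1$ slots in all. The sizes activated for one segment sum
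to less than $L+x\leqslant2L$, because the cover is minimal. Hence
\begin{equation}\label{B2}
J_T\leqslant LV+2L\tau U+2L(\tau-1)V\leqslant2L\tau(U+V).
\end{equation}

\emph{Step 2: charging the benchmark.}
Let $f_{g,t}$ be the function $f_g$ at the end of Step 2 of the policy in slot $t$. It is subadditive and non-decreasing in its
argument, and it is non-increasing in $t$.

In each slot, take the successful transmissions of the benchmark in the order of the channels. One of rate $R$ removes the $R$ oldest
packets of its user, or fewer if the queue runs out. If it removes a packet, we say that it \emph{ends in} the segment that contains the
last packet removed. If that segment $g$ is waiting under \emph{RB} in that slot $t$, we charge the transmission $f_{g,t}(R)$. Let $\Pi_g$
be the total charge, up to slot $T$, of the transmissions that end in $g$. Let $\Pi=\sum_g\Pi_g$.

Let $h_g$ be the number of waiting slots of $g$, up to $T$, at whose start the benchmark holds a packet of $g$. We claim that on every
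sample path
\begin{equation}\label{path}
\Gamma c_ga_g\leqslant\frac{\Pi_g}{1-\eta}+\Gamma c_gh_g .
\end{equation}

This is clear if $h_g=a_g$. Otherwise, let $t_0$ be the first waiting slot of $g$, and let $t_1\leqslant T$ be the last one that is not
counted in $h_g$. Slot $t_0$ is counted, since the first packet of $g$ has just arrived. So $t_1>t_0$ and $a_g\leqslant t_1-t_0+h_g$.

Let $\ell$ be the size of $g$ in slot $t_1-1$, and let $f=f_{g,t_1-1}$. The segment was not released in that slot, so
$f(\ell)>\Gamma c_g(t_1-t_0)$. It suffices to show that $\Pi_g\geqslant(1-\eta)f(\ell)$.

The benchmark removed all these $\ell$ packets in slots $t_0,\ldots,t_1-1$. If all the transmissions that removed them end in $g$, then their
rates sum to at least $\ell$, and $\Pi_g\geqslant f(\ell)$.

Otherwise, exactly one of them ends in a later segment. That segment was opened while $g$ was waiting, so $\ell=L$. The rates of the others
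sum to at least $L-x$, and thus $f(L)\leqslant\Pi_g+f(x)$. Let $o$ be the offer held by $g$ in slot $t_1-1$ with the least ratio $P_o/r_o$. Then
\[
f(x)\leqslant\lceil x/r_o\rceil P_o\leqslant2x\,\frac{P_o}{r_o}\leqslant\frac{2x}{L}\,f(L)\leqslant\eta f(L).
\]
This proves \eqref{path}.

The segments are disjoint, so $\E\sum_gc_gh_g\leqslant J^*$. Summing \eqref{path} gives
\begin{equation}\label{B3}
\Gamma V\leqslant\frac{\E\,\Pi}{1-\eta}+\Gamma J^*.
\end{equation}

\emph{Step 3: the expected charge in one slot.}
Condition on the entire run of \emph{RB}. This does not change the law of the benchmark. Fix a slot $t$. Let $\beta$ be the height of the current
book at the end of Step 2 of the policy, and let $k_i$ be the number of waiting segments of user $i$. Each segment holds at most $K$ offers, so
\begin{equation}\label{height}
\|\beta\|\leqslant W(t)+K\sum_ik_ic_i .
\end{equation}

For a user with $k_i\geqslant1$, let $F_i(r)$ be the maximum of $f_{g,t}(r)$ over its waiting segments. This function is non-decreasing, and
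$F_i(r)\leqslant xF_i(1)$ for $r\leqslant x$. Group the rates $1,\ldots,x_i$ into at most $K$ \emph{classes} according to the value of
$\lfloor\log_{1+\eta}(F_i(r)/F_i(1))\rfloor$. Rates above $x_i$ never succeed and can be ignored.

Fix a class, and let $r$ be its least rate. Consider the offer of rate $r$ that would now be issued for user $i$. Step 2 of the policy has ended, so
the price of this offer is at least $F_i(r)$. Let $p$ be the price of its most expensive ticket. Every charge at a rate in the class is at most
$(1+\eta)F_i(r)\leqslant(1+\eta)^2p$. This ticket would be issued against a height $\beta+\chi$, where $\chi$ is the sum of the earlier layers of the
same offer. If $\sigma$ denotes its surplus, then
\begin{equation}\label{probe}
\|\chi\|\leqslant c_i,\qquad\E\,\sigma(p,\bS)=c_i/n_r .
\end{equation}

Now condition also on all that the benchmark knows in slot $t$, and on its decision. Write $\bs=\bS^*(t)$. The matrix $\bX^*(t)$ then has the law
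$\Prob(\,\cdot\mid\bs)$. Let $D$ be the set of channels used for user $i$ at rates in the class, and let
\[
Y=|\{j\in D:X^*_{ij}(t)\geqslant r\}|.
\]
At most $Y$ of these transmissions succeed. Among those that remove a packet, all but at most one remove at least $r$ packets. So at most
$n_r+1\leqslant2n_r$ of them end in any one segment. The number that are charged is therefore at most $\min(Y,m)$, where $m=2k_in_r$.

Keep each channel of $D$ independently with probability $d=\eta/m$, and use the kept channels as an action of the ticket. Given $\bX^*(t)$, the mean
progress of this random action is
\[
1-(1-d)^{Y}\geqslant1-(1-d)^{\min(Y,m)}\geqslant(1-\eta)\,d\,\min(Y,m).
\]
Averaging in \eqref{surplus} over the kept set gives
\[
\sigma(p,\bs)\geqslant(1-\eta)\,d\,p\,\E\{\min(Y,m)\mid\bs\}-d\,(\beta+\chi)(\bs,D).
\]
So the conditional mean of the charges for this user and class is at most
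\[
\frac{(1+\eta)^2}{1-\eta}\Big[\beta(\bs,D)+\sum_{j=1}^{M}\chi(\bs,j)+\frac m\eta\,\sigma(p,\bs)\Big].
\]

Sum this over the users and classes. The sets $D$ are disjoint, so the terms $\beta(\bs,D)$ add up to at most $\sum_j\beta(\bs,j)$. The resulting bound
depends on the benchmark only through $\bS^*(t)$. There is no charge when $B(t)=0$, and $B(t)$ is independent of $\bS^*(t)$. By \eqref{height} and
\eqref{probe}, the mean charge in slot $t$, given the run of \emph{RB}, is at most
\[
(1-\epsilon)\frac{(1+\eta)^2}{1-\eta}\Big[W(t)+K\sum_{i:\,k_i\geqslant1}\Big(k_ic_i+c_i+\frac{2k_ic_i}{\eta}\Big)\Big].
\]
The second term in the bracket is at most $(4K/\eta)\sum_ik_ic_i=\eta\Gamma\sum_ik_ic_i$. Summing over $t$ and using \eqref{B1}, we obtain
\begin{equation}\label{B4}
\E\,\Pi\leqslant(1-\epsilon)\frac{(1+\eta)^2}{1-\eta}\,(U+\eta\Gamma V)
\leqslant(1-\epsilon)\frac{(1+\eta)^3}{(1-\eta)^2}\,\Gamma V.
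\end{equation}

\emph{Step 4: conclusion.}
We have $((1-\eta)/(1+\eta))^3\geqslant1-6\eta=1-\epsilon/2$. Hence \eqref{B3} and \eqref{B4} give
\[
V\leqslant\frac{1-\epsilon}{1-\epsilon/2}\,V+J^*\leqslant(1-\epsilon/2)V+J^*,
\]
and so $V\leqslant2J^*/\epsilon$. By \eqref{B1} and \eqref{B2},
\[
J_T\leqslant\frac{4L\tau}{\epsilon}\Big(1+\frac{\Gamma}{1-\eta}\Big)J^*.
\]
Finally, $L=O(x/\epsilon)$ and $\Gamma=O(\log(2x)/\epsilon^3)$. \qed

\section*{Appendix C}

\textbf{Proof of Theorem \ref{th:rf}:}

As in Appendix B, the benchmark runs on an independent copy of the channels and removes packets in order, and $U=\sum_{t\leqslant T}\E\,W(t)$. Let $H_g$ be
the value of $H_g(t)$ in the last waiting slot $t\leqslant T$ of $g$. Put $V=\E\sum_gc_gH_g$.

\emph{Step 1: the cost of RF.}
Suppose that a segment of $\ell$ packets activates a ticket of size $r$, where $\eta\ell/2\leqslant r\leqslant\ell$. The total progress of the ticket is at
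most $\ell/r+1$. Its price times its total progress is thus at most $\pi_g(\ell+r)\leqslant2\Gamma c_gH_g$. Its weight is at least $\eta c_g\ell/2$, and
$\ell\leqslant H_g$. The queue of a user is at most the total size of its segments that are waiting or have an active ticket. Lemma~\ref{le:serve} and the
count of slots used for \eqref{B2} now give
\begin{equation}\label{C1}
(1-\eta)U\leqslant2\Gamma V,\qquad J_T\leqslant\tau\,(V+2U/\eta).
\end{equation}

\emph{Step 2: the expected charge.}
Suppose that user $i$ has a waiting segment $g$ of size $\ell(t)$ in slot $t$. Let $\pi(t)$ be the unit price of the ticket issued to $g$ in that slot. Charge
the benchmark $\pi(t)\min\{\ell(t),\mu_i^*(t)\}$. Let $\Pi_g$ be the total charge for $g$, and let $\Pi=\sum_g\Pi_g$.

Condition on the run of \emph{RF}. Let $\beta$ be the height of the current book just after all the tickets of slot $t$ have been issued. The older tickets of
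$g$ lie in distinct dyadic ranges and have sizes at most $\ell(t)$, so their sizes sum to at most $3\ell(t)$. Hence
$\|\beta\|\leqslant W(t)+4\sum_gc_g\ell(t)$, where the sum is over the waiting segments.

Let $D$ be the set of channels that the benchmark gives to user $i$. Lower all its rates above $\ell(t)$ to $\ell(t)$. The result is an action of the new ticket,
with progress at least $\min\{1,\mu_i^*(t)/\ell(t)\}$. That ticket was issued against a height of at most $\beta$. By \eqref{surplus}, the conditional mean of
the charge is at most $\beta(\bs,D)+\sigma(p,\bs)$, where $\bs=\bS^*(t)$ and $p,\sigma$ are the price and surplus of the ticket. The surplus has mean $c_g\ell(t)$.
Summing over users and slots as in Appendix B, we get
\begin{equation}\label{C2}
\E\,\Pi\leqslant(1-\epsilon)(U+5V)\leqslant(1-2\gamma)\,\frac{1+\eta}{1-\eta}\,\Gamma V .
\end{equation}
The second inequality uses \eqref{C1}, $5=\eta\Gamma$ and $2(1-\epsilon)=1-2\gamma$.

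\emph{Step 3: a pathwise bound.}
Let $h_g$ be the sum of $Q_i^*(t)$ over the waiting slots $t\leqslant T$ of $g$. We claim that
\begin{equation}\label{C3}
c_gH_g\leqslant\frac{\Pi_g}{(1-2\eta)\Gamma}+\frac2\eta\,c_gh_g .
\end{equation}
This is clear if $Q_i^*(t)>\eta\ell(t)$ in all these slots. Otherwise, let $t_1$ be the last of them with $Q_i^*(t_1)\leqslant\eta\ell(t_1)$. It is not the first
waiting slot, in which $Q_i^*\geqslant\ell$. Put $t'=t_1-1$ and $\ell'=\ell(t')$.

By the end of slot $t'$, the benchmark has removed at least $(1-\eta)\ell'$ packets of $g$. Fewer than $\eta\ell'$ of them were removed in slots with
$\ell(t)<\eta\ell'$. Now take a waiting slot $t\leqslant t'$ with $\ell(t)\geqslant\eta\ell'$. Every size in the dyadic range of $\ell(t)$ exceeds $\eta\ell'/2$. So
the value of $\pi_g$ in slot $t'$ is at most $\pi(t)$. Since $g$ was not released in slot $t'$,
\[
\Pi_g\geqslant(1-2\eta)\,\ell'\pi_g>(1-2\eta)\,\Gamma c_gH_g(t').
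\]

The slots after $t_1$ add at most $h_g/\eta$ to $H_g$. Slot $t_1$ adds $\ell(t_1)$, which is at most $h_g$ because every packet is counted in $h_g$ in the slot in which
it joins $g$. This proves \eqref{C3}.

\emph{Step 4: conclusion.}
The waiting periods of the segments of one user are disjoint, so $\E\sum_gc_gh_g\leqslant J^*$. Also, $(1-\eta)(1-2\eta)/(1+\eta)\geqslant1-4\eta=1-\gamma$. From
\eqref{C2} and \eqref{C3},
\[
V\leqslant\frac{1-2\gamma}{1-\gamma}\,V+\frac2\eta J^*\leqslant(1-\gamma)V+\frac8\gamma J^*.
\]
So $V\leqslant8J^*/\gamma^2$. By \eqref{C1}, $J_T=O(\tau V/\gamma^2)$, and the theorem follows. \qed

\section*{Appendix D}

\textbf{Proof of Theorem \ref{th:lx}:}

It is enough to exhibit random traffic on which the expected costs have ratio $\Omega(x)$. Choose $\lambda$ with $1/2<\lambda<4(1-\epsilon)/7$. Put $\delta=\lambda-1/2$
and $N=\lceil2x^2/\delta\rceil$. The estimates are uninformative. Each channel-state independently equals $x$ with probability $2/3$ and $x-1$ otherwise.

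Independently, each user $u\in\{1,\ldots,N\}$ is \emph{present} with probability $\lambda$, and then receives $x$ packets in slot $u$. A present user is \emph{double} with
probability $1/2$, and then receives $x-2$ more packets in slot $u+x$. Let $T=N+2x^2+1$.

\emph{The benchmark.}
Each present user creates a first job when its first batch arrives. For a double user, this job is one transmission at rate $x-1$. For any other user, it is to transmit at
rate $x$ until a success. A first job thus needs $5/4$ transmissions on average. When its second batch arrives, a double user creates a second job, which is one transmission
at rate $x-1$.

The two kinds of jobs wait in two first-come first-served queues. Each usable slot goes independently to the first queue with probability $5/7$, and otherwise to the second.
Both queues have Bernoulli arrivals, \emph{i.i.d.} service times of finite variance, and load $7\lambda/(4(1-\epsilon))<1$. Their parameters do not involve $x$. So the mean
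sojourn time of a job is bounded by a constant that depends only on $\epsilon$ \cite{kingman}.

A user holds at most $x$ packets for each of its pending jobs, and at most one further packet during the $x$ slots between its batches. The expected cost is therefore $O(xN)$.

\emph{An online policy.}
Call the slots $u+1,\ldots,u+x$ the \emph{window} of user $u$. Consider the following events, each of which includes that $u$ is present.
\begin{itemize}
\item $E_1$: the first success for $u$ in its window has rate $x$.
\item $E_2$: the first success for $u$ in its window has a lower rate.
\item $E_3$: there is no success for $u$ in its window.
\item $E_4$: $Q_u(T)>0$.
\end{itemize}
The first three are disjoint, and their probabilities sum to $\lambda$.

Count the attempts at rate $x$ in the window, up to and including the first success. Each succeeds with conditional probability $2/3$, so their expected number is
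$\frac32\Prob(E_1)$. On $E_2$, the first success is one further transmission.

On $E_2$, and also on $E_1$ when $u$ is double, yet another transmission is needed before slot $T$ unless $E_4$ occurs. The decisions in the window are made before the second
batch can be seen. So, given $E_1$, the user is double with probability $1/2$. The expected number of transmissions to $u$ in slots $1,\ldots,T-1$ is thus at least
\[
2\Prob(E_1)+2\Prob(E_2)-\Prob(E_4)=2\lambda-2\Prob(E_3)-\Prob(E_4)\geqslant2\lambda-3\Prob(E_3\cup E_4).
\]

There are $T-1\leqslant(1+\delta)N$ such slots, and $2\lambda=1+2\delta$. So the expected number of users for which $E_3\cup E_4$ occurs is at least $\delta N/3$. On $E_3$, the
user holds $x$ packets for $x$ slots. On $E_4$, it holds a packet in each of the slots $N+x+1,\ldots,T$, and there are at least $x^2$ of these. The expected cost is therefore at
least $\delta x^2N/3$, and the ratio is $\Omega(x)$. \qed

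\section*{Appendix E}

\textbf{Proof of Theorem \ref{th:le}:}

The channels are constant. User $1$ has rate $1$ on channels $1$ and $2$, user $2$ has rate $1$ on channels $2$ and $3$, and the other two rates are $0$. Let
$n=\lceil1/\epsilon\rceil$, $H=\lceil n/(16\epsilon)\rceil$ and $T=n+H$.

Each user receives $2n$ packets in slot $0$. A user $I$ is chosen uniformly at random. In each slot from $n+1$ onwards, it independently receives two packets with probability
$1-2\epsilon$.

An online policy serves at most $3n$ packets in slots $1,\ldots,n$, and it does so without knowing $I$. So $\E\,Q_I(n+1)\geqslant n/2$. In each later slot, this mean falls by at most
$4\epsilon$. It is thus at least $n/4$ in slots $n+1,\ldots,T$, and the expected cost is at least $n^2/(64\epsilon)$.

Let the benchmark always give user $I$ both of its channels, and give the other user the remaining one. The other user costs at most $4n^2/(1-\epsilon)$. User $I$ costs at most $2n^2$
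up to slot $n$, and $\E\,Q_I^*(n+1)=2\epsilon n$. Afterwards, $Q_I^*$ is at most $Q_I^*(n+1)$ plus twice the length of an initially empty queue with $\lambda=1-2\epsilon$ and
$\nu=1-\epsilon$. By \eqref{geo}, its mean is at most $2\epsilon n+4$. The total cost is $O(n^2)$, which gives the ratio $\Omega(1/\epsilon)$.

Finally, $J_T^*(0)\leqslant J_T^*(\epsilon)$. So a $(0,C)$-competitive policy would have $C\geqslant c/\epsilon$ for every $0<\epsilon\leqslant1/4$, which is impossible. \qed

\end{document}
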